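\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Hspace}{\mathbb H}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\EE}{\mathbb E}

\title{Optimizer Attribution Beyond a Declared Support:\\
Sharp Adaptive Intervention Complexity and Complete Falsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factorial optimizer experiment is usually designed before anyone knows which interactions are present.  The universal representation theorem of \citet{li2026} shows that a declared effect support $\Kcal$ costs exactly $|\Kcal|$ noiseless configuration queries, but it does not recover effects missing from the declaration.  We extend its complexity and falsification parts to such effects.  On any finite intervention lattice with $m$ sectors, suppose a hierarchical support omits at most $s$ noncancelling effects of order at most $q$, at unknown locations.  We give a zero-error randomized scheme that recovers the entire response law with $|\Kcal|+O(sq+sq\log(m/q)/\log s)$ expected queries.  The best previous bound for general order, on the Boolean lattice and under the same noncancellation assumption, was $O(sq\log(m/q))$, a factor $\log s$ above the information bound.  On the Boolean lattice with nothing declared, we prove that our bound is optimal up to constants whenever $s=O(q)$ or $s$ is at most polynomial in $m/q$.  In particular, the complexity is $\Theta(sq\log m/\log s)$ for all $q\le m^{1-\varepsilon}$ and polynomially bounded $s$.  For unrestricted order and $s\le m$ it is $\Theta(sm)$, so the information bound is not always attainable.  A second theorem allows arbitrary cancellation and characterizes exactly which held-out designs detect, or identify, every set of $s$ omitted effects.
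\end{abstract}

\section{Introduction}
\label{sec:introduction}

An effect support is a hypothesis about an optimizer.  It lists the combinations of mechanisms, such as momentum with clipping or preconditioning with weight decay, that are allowed to interact.  When mechanisms can be switched layer by layer, the possible combinations are far too numerous to run, even if few of them matter.

\citet[Theorem~1]{li2026} settles the case in which the hypothesis is correct.  A response law on an intervention poset has unique M\"obius effects.  If they lie in a declared support $\Kcal$, then $|\Kcal|$ configurations are necessary and sufficient to recover them, and a failed held-out prediction refutes the declaration.

Two questions remain when the hypothesis may be wrong.  The \emph{recovery question} asks how many further configurations are needed to find the omitted effects.  Declaring every effect of order at most $q$ among $m$ Boolean sectors costs $\sum_{j\le q}\binom mj$ queries, however few are nonzero.  The \emph{falsification question} asks which held-out configurations are certain to expose an omission.

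On the Boolean lattice, recovery is the sparse M\"obius transform problem.  For $s$ noncancelling effects of order at most $q$, \citet{erginbas2026} place its query complexity between
\[
\Omega\!\left(\frac{sq\log(m/q)}{\log s}\right)
\qquad\text{and}\qquad
O\bigl(sq\log(m/q)\bigr).
\]
Their algorithm uses each query as one binary test.  Coin-weighing designs extract about $\log s$ bits from a query, but they need linear measurements.  Ablations are not linear: removing two sectors of one interaction removes its effect only once.

We handle this nonlinearity by a charging argument.  A screening routine applies a linear design to random blocks of sectors and pays a penalty for pairs of sectors that share an effect.  A random splitting step creates many subproblems when such pairs are plentiful.  Only $s$ effects are available to be separated, so the screening costs and penalties over the whole recursion total $O(sq)$.

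\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=3pt]
\item We recover $s$ undeclared noncancelling effects of order at most $q$, on any finite lattice, with $O(sq+sq\log(m/q)/\log s)$ expected additional queries and no error.  The constant is absolute.  The gain over the previous Boolean bound has order $\min\{\log s,\log(2m/q)\}$.
\item We prove Boolean lower bounds showing that both terms are needed.  They determine the complexity up to constants when $s=O(q)$, when $s$ is at most polynomial in $m/q$, and when $s$ is a fixed integer power of $q$.  Neither of the two earlier bounds is sharp in general.
\item For arbitrary effects on a finite lattice, we find the unique smallest held-out design that detects every omission of at most $s$ effects, and the unique smallest one that identifies it.
\end{enumerate}

\paragraph{Scope.}
We work in the noiseless expected-response oracle model of \citet[Theorem~1(v)]{li2026} and count queries only.  The configuration poset is a finite lattice, which includes Boolean masks and graded levels.  The upper bound holds for all parameters; optimality is proved in the stated regimes.

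\section{Related Work and Position of the Results}
\label{sec:related-work}

\paragraph{Declared supports.}
The intervention model and the exact cost of a declared support are taken from \citet{li2026}.  M\"obius inversion on posets is classical \citep{rota1964}.  We extend parts (v) and (vi) of Li's theorem and do not use its causal realization or the hidden-relaxation results of that paper.

\paragraph{Sparse M\"obius transforms.}
\citet{chakrabarty2012} reconstruct sparse coverage functions one coordinate at a time.  \citet{wendler2021} extend the method to signed noncancelling coefficients with $O(sm)$ queries; it is the base case of our recursion.  \citet{kang2024} obtain $O(sq\log m)$ nonadaptive queries for randomly located effects.  The closest work is \citet{erginbas2026}, whose subset-sum independence condition is our Assumption~\ref{ass:noncancel}.  We also use their device of subtracting recovered effects in depth-first order.  Their algorithm is deterministic and runs in polynomial time, whereas ours is randomized and improves the query count.

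\paragraph{Additive queries.}
A Boolean response law is a weighted hypergraph observed through the weights of induced subgraphs.  Following \citet{choi2008}, \citet{bshouty2010} obtain $O(s\log m/\log s)$ nonadaptive queries for arbitrary real weights and constant rank.  Their construction loses a factor at least exponential in the rank.  We import its rank-two case, and this is the only nonelementary result that we use without proof.  \citet{chakrabarty2026} remove a logarithm from hypergraph connectivity with cut queries by applying coin weighing to vertex sets that share no hyperedge.  Our pivot batches use a similar independence condition.

\paragraph{Random orders and hidden partitions.}
Our count of nonempty parts is a variant of the random-order proof of the Caro--Wei bound \citep{alon2016}.  One of our lower bounds embeds the problem of learning a partition by same-cluster queries, whose cost is known to be proportional to the number of items times the number of classes \citep{reyzin2007,davidson2014}.  We give a direct proof for the set queries needed here.

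\paragraph{Zero-test sets and support inequalities.}
Optimal zero-test sets for sparse polynomials over $\mathrm{GF}(2)$ are due to \citet{roth1991} and \citet{clausen1991}, and \citet{dress1989} study sparse character sums on monoids.  \citet{goh2023} relates the sets $\{t:\mu(a,t)\ne0\}$ to an uncertainty principle on infinite posets.  Theorem~\ref{thm:heldout} is a lattice form of the zero-test results, with a declared support added.  Its Boolean case with nothing declared and its closure argument should be regarded as classical.  The principal new result is Theorem~\ref{thm:main}.

\section{Three Equations for Undeclared Interaction}
\label{sec:language}

\subsection{Residual response}

Let $(\Pcal,\preceq)$ be a finite lattice with M\"obius function $\mu$, and let $\Hspace\ne\{0\}$ be a real Hilbert space.  A response law $F:\Pcal\to\Hspace$ has unique effects $\zeta_t$ satisfying $F(a)=\sum_{t\preceq a}\zeta_t$.  A query returns one value $F(a)$.  Logarithms have base two.

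A declared support $\Kcal\subseteq\Pcal$ is \emph{hierarchical} if $t\preceq a\in\Kcal$ implies $t\in\Kcal$.  The empty support is allowed.  Define the \emph{omitted support} and the \emph{residual response} by
\begin{equation}
\Ecal=\{t\notin\Kcal:\zeta_t\ne0\},
\qquad
R(a)=F(a)-\sum_{t\in\Kcal,\ t\preceq a}\zeta_t
=\sum_{t\in\Ecal,\ t\preceq a}\zeta_t.
\label{eq:residual}
\end{equation}
For hierarchical $\Kcal$, the formula $\zeta_t=\sum_{a\preceq t}\mu(a,t)F(a)$ computes every declared effect from the responses on $\Kcal$, whatever $\Ecal$ may be.  After these $|\Kcal|$ queries, each value of $R$ costs one query.

\subsection{Ablation coordinates}

Let $c_1,\ldots,c_m$ be the meet-irreducible elements of $\Pcal$, excluding its greatest element.  We call their indices \emph{sectors} and put $T(t)=\{i\in[m]:t\not\preceq c_i\}$.  The \emph{order} of $t$ is $|T(t)|$.  Every element is the meet of the $c_i$ above it, so $t\mapsto T(t)$ is injective.  For $A\subseteq[m]$, the definition of a meet gives
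\begin{equation}
R\Bigl(\bigwedge_{i\notin A}c_i\Bigr)
=\sum_{t\in\Ecal,\ T(t)\subseteq A}\zeta_t.
\label{eq:coordinates}
\end{equation}
For recovery we may therefore regard $\Ecal$ as a family of subsets of $[m]$ and query arbitrary masks.  On $2^{[m]}$, order is cardinality.  On a product of chains $\prod_j\{0,\ldots,\ell_j\}$, we have $m=\sum_j\ell_j$, and the order of $t$ is $\sum_jt_j$.

\subsection{Double-ablation contrasts}

For $\Scal\subseteq\Ecal$, write $R_\Scal(A)=\sum_{T\in\Scal,\,T\subseteq A}\zeta_T$.  Inclusion--exclusion gives, for all $U,A,Y\subseteq[m]$,
\begin{equation}
\begin{split}
\Delta_U(A,Y)
&:=R_\Scal(U)-R_\Scal(U\setminus A)-R_\Scal(U\setminus Y)+R_\Scal(U\setminus(A\cup Y))\\
&\phantom{:}=\sum_{T\in\Scal:\ T\subseteq U,\ T\cap A\ne\varnothing,\ T\cap Y\ne\varnothing}\zeta_T.
\end{split}
\label{eq:contrast}
\end{equation}
The \emph{active sectors} of $\Scal$ form the set $V(\Scal)=\bigcup_{T\in\Scal}T$.  Two counts govern the analysis:
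\[
v(\Scal)=|V(\Scal)|,
\qquad
\pi(\Scal)=\Bigl|\bigcup_{T\in\Scal}T\times T\Bigr|.
\]
Thus $\pi(\Scal)$ is the number of ordered pairs of sectors, equal pairs included, that lie in a common member.

\section{Adaptive Intervention Complexity Beyond a Declared Support}
\label{sec:main}

\begin{assumption}[Noncancelling omissions]
\label{ass:noncancel}
Every nonempty $\Scal\subseteq\Ecal$ satisfies $\sum_{t\in\Scal}\zeta_t\ne0$.
\end{assumption}

This holds when some linear functional is positive on all omitted effects.  It also holds for almost every choice of real coefficients on a given support.  Declared effects are unrestricted.

A randomized adaptive scheme is \emph{exact} on a class of laws if, for every law in the class, it stops and outputs that law with probability one.  Let $N(m,q,s)$ be the infimum, over exact schemes, of the worst-case expected number of queries when $\Pcal=2^{[m]}$, $\Kcal=\varnothing$, and the law has at most $s$ nonzero effects, all of order at most $q$, satisfying Assumption~\ref{ass:noncancel}.

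\begin{theorem}[Adaptive intervention complexity]
\label{thm:main}
There is an absolute constant $C$ with the following properties.  Let $1\le q\le m$ and $s\ge2$ be integers, and put
\[
\Lambda(m,q,s)=sq\left(1+\frac{\log(m/q)}{\log s}\right),
\qquad
M=\sum_{j=0}^q\binom mj.
\]
\begin{enumerate}[leftmargin=*,itemsep=3pt,label=(\roman*)]
\item \emph{Recovery of omitted effects.}  For every finite lattice with $m$ sectors and every hierarchical $\Kcal$, there is a scheme that is exact on all laws with at most $s$ omitted effects, each of order at most $q$, satisfying Assumption~\ref{ass:noncancel}.  Its expected number of queries is at most
\[
|\Kcal|+C\,\Lambda(m,q,s).
\]
\item \emph{Known active sectors.}  If $V(\Ecal)$ is also given, then $|\Kcal|+1+Cq|\Ecal|$ expected queries suffice, independently of $m$ and without knowledge of $s$.
\item \emph{Lower bounds.}  If $s\le M$, then
\[
N(m,q,s)\ge\max\left\{\frac{sq\log(2m/q)}{16\log s},\ \frac{q\min\{s,q\}}{131}\right\}.
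\]
For each integer $u\ge1$ there is $c_u>0$ such that $N(m,q,s)\ge c_uq^{u+1}$ whenever $q^u\le s\le M$.
\item \emph{Sharp complexity.}  Fix $\kappa\ge1$ and let $s\le M$.  If $s\le\kappa q$, or $s\le(m/q)^\kappa$, or $s=q^u$ for a positive integer $u\le\kappa$, then
\[
\boxed{N(m,q,s)=\Theta_\kappa\!\left(sq+\frac{sq\log(m/q)}{\log s}\right).}
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} proves (i) and (ii), and Appendix~\ref{app:lower} proves (iii) and (iv).  The first bound in (iii) is the known information bound \citep{bshouty2010,erginbas2026}; we include it in a form valid for randomized schemes and all $s\le M$.

\begin{corollary}[Polynomial sparsity and unrestricted order]
\label{cor:regimes}
Fix $0<\varepsilon<1$ and $\kappa\ge1$.  If $q\le m^{1-\varepsilon}$ and $2\le s\le\min\{M,m^\kappa\}$, then
\[
N(m,q,s)=\Theta_{\varepsilon,\kappa}\!\left(\frac{sq\log m}{\log s}\right).
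\]
If $2\le s\le m$, then $N(m,m,s)=\Theta(sm)$.
\end{corollary}

Both statements follow from (iv).  In the first case $s\le(m/q)^{\kappa/\varepsilon}$ and $\log(m/q)\ge\varepsilon\log m$.  In the second, $s\le q$.

\paragraph{The price of not knowing the support.}
A declared support of size $s$ costs $s$ queries.  When $q\le m^{1-\varepsilon}$ and $m^\varepsilon\le s\le\min\{M,m^\kappa\}$, an unknown one costs $\Theta(sq)$.  Locating an effect then takes a constant number of queries per unit of the order bound.

\paragraph{Comparison with the earlier bounds.}
Table~\ref{tab:comparison} shows that the true complexity can equal the earlier lower bound, equal the earlier upper bound, or lie strictly between them.

\begin{table}[ht]
\centering
\caption{Orders of growth on the Boolean lattice, with integer parts omitted.  The earlier bounds are those of \citet{erginbas2026}, with $\log(m/q)$ read as $\log(2m/q)$.}
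\label{tab:comparison}
\small
\begin{tabular}{llll}
\toprule
Regime & Earlier lower bound & Earlier upper bound & $N(m,q,s)$\\
\midrule
$q=\sqrt m,\ s=m$ & $sq$ & $sq\log m$ & $sq$\\
$q=s=m/\log m$ & $sq\log\log m/\log m$ & $sq\log\log m$ & $sq$\\
$q=s=m$ & $sq/\log m$ & $sq$ & $sq$\\
\bottomrule
\end{tabular}
\end{table}

\section{Random Splitting Pays for Nonlinear Screening}
\label{sec:scheme}

Throughout this section, Assumption~\ref{ass:noncancel} holds and all members of $\Ecal$ have at most $q$ sectors.  A subfamily $\Scal$ is \emph{accessible} if $V(\Scal)$ is known and each value of $R_\Scal$ can be computed with one query.  We first restate two known results and then give the two new steps.

\begin{proposition}[Graph reconstruction; {\citealp[Theorem~1]{bshouty2010}}, rank two]
\label{prop:bm}
There is an absolute constant $C_0$ such that, for all integers $2\le k\le n$, some fixed family of at most $C_0k\log n/\log k$ subsets of $[n]$ has the following property.  Any two distinct real-weighted graphs on $[n]$, each with at most $k$ edges, induce different total edge weights on at least one of these subsets.
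\end{proposition}

\begin{proposition}[Sectorwise recovery; \citealp{chakrabarty2012,wendler2021}]
\label{prop:base}
The members and effects of an accessible family $\Scal$ can be recovered with at most $1+v(\Scal)|\Scal|$ queries.
\end{proposition}

The first new step finds the active sectors of several families at once.

\begin{proposition}[Screening with collisions]
\label{prop:screen}
Let $2\le k\le L$ be integers, and let $G$ and $V$ be known sets with $|G|\le L$ and $|V|\le qL$.  Let $(\Scal_a)_{a\in G}$ be disjoint subfamilies of $\Ecal$ whose members are subsets of $V$.  Suppose that
\[
\Delta(A,Y)=\sum_{a\in A}\ \sum_{T\in\Scal_a,\ T\cap Y\ne\varnothing}\zeta_T
\]
can be computed with at most four queries for any $A\subseteq G$ and $Y\subseteq V$.  Then all the sets $V(\Scal_a)$ can be found without error, at expected query cost
\begin{equation}
O\!\left(\frac{\log L}{\log k}
\left[qk^3+\sum_{a\in G}\left(v(\Scal_a)+\frac{\pi(\Scal_a)}q\right)\right]\right).
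\label{eq:screen}
\end{equation}
\end{proposition}

The second step splits an accessible family $\Scal$ with $v=v(\Scal)\ge16q$.  Put $r=\lfloor v/(2q)\rfloor$ and draw a uniformly random sequence of distinct \emph{pivots} $a_1,\ldots,a_r$ from $V(\Scal)$.  For $j\le r$, let $\Scal_j$ consist of the members containing $a_j$ and no earlier pivot.  Let $\Scal_{r+1}$ consist of those containing no pivot.  These parts partition $\Scal$; let $b$ be the number of nonempty parts.

\begin{proposition}[Progress and cost of a random split]
\label{prop:split}
The split satisfies
\begin{equation}
\EE b\ge\frac{v(\Scal)}{8q},
\qquad
\EE\sum_jv(\Scal_j)\ge\frac{\pi(\Scal)}{8q}.
\label{eq:progress}
\end{equation}
All the sets $V(\Scal_j)$ can be found without error, at expected query cost
\begin{equation}
O\!\left(v(\Scal)+\EE\sum_j\left(v(\Scal_j)+\frac{\pi(\Scal_j)}q\right)\right).
\label{eq:split-cost}
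\end{equation}
\end{proposition}

The implied constants in both propositions are absolute.

\paragraph{The scheme.}
Query $\Kcal$ and form the residual.  Screen once to find $V(\Ecal)$.  Recover any accessible family with fewer than $16q$ active sectors by Proposition~\ref{prop:base}.  Split any larger family, and solve its nonempty parts recursively in the order $\Scal_{r+1},\Scal_r,\ldots,\Scal_1$.

\paragraph{Why the recursion costs $O(sq)$.}
The cost in \eqref{eq:split-cost} is expressed in the quantities $v$ and $\pi/q$.  The second inequality in \eqref{eq:progress} charges $\pi/q$ to the values of $v$ one level deeper.  The first charges $v$ to $q$ times the number of parts created.  A tree with at most $s$ leaves has total excess branching below $s$, so no bound on its depth is needed.

\section{Held-Out Designs for Arbitrary Effects}
\label{sec:heldout}

Under Assumption~\ref{ass:noncancel}, one query at the greatest configuration reveals whether anything was omitted.  We now drop that assumption and the order bound.  Define
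\[
w(a)=\bigl|\{t\succeq a:\mu(a,t)\ne0\}\bigr|,
\qquad
\Hcal_s=\{a\in\Pcal\setminus\Kcal:w(a)\le s\}.
\]

\begin{theorem}[Complete falsification and fixed identification]
\label{thm:heldout}
Let $\Pcal$ be a finite lattice, let $\Kcal$ be hierarchical and fitted from the responses on $\Kcal$, let $\Dcal\subseteq\Pcal\setminus\Kcal$ be a held-out design, and let $s\ge1$.
\begin{enumerate}[leftmargin=*,itemsep=3pt,label=(\roman*)]
\item \emph{Support inequality.}  If $a$ is maximal among the configurations with $R(a)\ne0$, then $|\Ecal|\ge w(a)$.
\item \emph{Complete falsification.}  Every law with $1\le|\Ecal|\le s$ violates a prediction on $\Dcal$ if and only if $\Dcal\supseteq\Hcal_s$.  Any adaptive test that distinguishes these laws from the zero law with probability one queries all of $\Hcal_s$, almost surely, under the zero law.
\item \emph{Fixed identification.}  The responses on $\Kcal\cup\Dcal$ distinguish all laws with $|\Ecal|\le s$ if and only if $\Dcal\supseteq\Hcal_{2s}$.
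\end{enumerate}
\end{theorem}

Appendix~\ref{app:heldout} contains the argument.

\paragraph{Masks and graded levels.}
On a product of chains, $\mu(a,t)\ne0$ exactly when every coordinate of $t-a$ is zero or one.  Hence $w(a)=2^j$, where $j$ mechanisms are below their highest level.  The set $\Hcal_s$ consists of the undeclared configurations that lower at most $\lfloor\log s\rfloor$ mechanisms.

\paragraph{Noncancellation and adaptivity are both needed.}
Take $\Pcal=2^{[m]}$ and $\Kcal=\varnothing$.  For $Z\subseteq[q]$, the scalar response $\mathbf1\{[q]\setminus A=Z\}$ has the $2^{|Z|}$ effects $(-1)^{|B|}$ at $([q]\setminus Z)\cup B$, for $B\subseteq Z$.  These responses are nonzero on disjoint sets of masks.  Without Assumption~\ref{ass:noncancel}, an exact scheme must distinguish each one with $2^{|Z|}\le s$ from zero, at cost at least $\sum_{j\le\lfloor\log s\rfloor}\binom qj$.  Each such response is also a difference of two laws with nonnegative effects.  The same bound therefore applies to fixed designs even under the assumption.  For $s=q=m$ it is superpolynomial, while Theorem~\ref{thm:main} gives $\Theta(m^2)$.

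\section{Discussion, Boundaries, and Conclusion}
\label{sec:discussion}

\paragraph{What is settled.}
The zero-error randomized complexity is determined up to constants in the regimes of Theorem~\ref{thm:main}(iv).  These include every polynomial sparsity at every order $q\le m^{1-\varepsilon}$.  The held-out designs of Theorem~\ref{thm:heldout} are exact on every finite lattice.

\paragraph{What remains open.}
If $s$ is much larger than $q$ and also superpolynomial in $2m/q$, our bounds can differ by a factor of order $\min\{s/q,\log s/\log(2m/q)\}$.  We do not know whether a deterministic scheme attains $O(\Lambda)$.  The lower bounds concern Boolean masks, and particular lattices may be cheaper.

\paragraph{Computational and statistical boundaries.}
Proposition~\ref{prop:bm} is an existence result, and we claim no running-time bound.  The constants are not optimized.  The scheme tests contrasts for exact equality with zero, so noisy responses would require a quantitative margin in Assumption~\ref{ass:noncancel} and a separate replication analysis.

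\paragraph{Conclusion.}
Exact attribution does not require the support to be known in advance.  Noncancelling omissions cost one screening of the sectors, followed by $O(q)$ expected configurations for each omitted effect.

\section{Reproducibility Statement}

The paper reports no experiments and uses no computer-assisted arguments.  Proposition~\ref{prop:bm} is quoted from the literature.  The appendices prove the other three propositions and both theorems.

\section{Ethics Statement}

The results are mathematical and involve no data.  A recovered effect describes responses under a fixed protocol and should not be reported as evidence of a particular internal mechanism.

\appendix

\section{Proof of the Recovery Bounds}
\label{app:upper}

\subsection{Sectorwise recovery}

We include the known proof of Proposition~\ref{prop:base} in our notation.  Write $V=V(\Scal)=\{i_1,\ldots,i_v\}$ and $V_j=\{i_1,\ldots,i_j\}$.  For $B\subseteq V_j$, put
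\[
\eta^j_B=\sum_{T\in\Scal,\ T\cap V_j=B}\zeta_T.
\]
One query gives $\eta^0_\varnothing=R_\Scal(V)$.  Suppose $\eta^j$ is known.  By Assumption~\ref{ass:noncancel}, its support is $\mathcal B_j=\{T\cap V_j:T\in\Scal\}$.  For each $B\in\mathcal B_j$, query
\[
R_\Scal\bigl(B\cup(V\setminus V_{j+1})\bigr)
=\sum_{B'\in\mathcal B_j,\ B'\subseteq B}\eta^{j+1}_{B'}.
\]
Ordered by cardinality, this system is unit triangular, so it determines $\eta^{j+1}_B$ for $B\in\mathcal B_j$.  Then $\eta^{j+1}_{B\cup\{i_{j+1}\}}=\eta^j_B-\eta^{j+1}_B$, and all other entries vanish.  Each of the $v$ stages uses at most $|\Scal|$ queries, and $\eta^v$ is the required collection of effects.

\subsection{Screening: procedure and correctness}

We turn to Proposition~\ref{prop:screen}.  Choose $h$ with $L\le2^h<2L$.  Pad $G$ to $2^h$ \emph{rows} using empty families, and pad $V$ to $q2^h$ \emph{columns} using dummy sectors that belong to no member.  We must find
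\[
P=\{(a,i):i\in V(\Scal_a)\}.
\]
The families are disjoint, so $\Delta(A,Y)$ sums distinct omitted effects.  Assumption~\ref{ass:noncancel} gives
\begin{equation}
\Delta(A,Y)=0
\quad\Longleftrightarrow\quad
P\cap(A\times Y)=\varnothing.
\label{eq:emptiness}
\end{equation}
In particular, the matrix $D_{ai}=\Delta(\{a\},\{i\})$ has support $P$.

\paragraph{A rectangle design.}
A real $2^h\times2^h$ matrix is a weighted bipartite graph, and the weight induced on a vertex subset is the sum over a rectangle.  By Proposition~\ref{prop:bm} with $n=2^{h+1}$, there are $O(k\log L/\log k)$ rectangles whose sums distinguish all such matrices with at most $k$ nonzero entries.  They also distinguish $\Hspace$-valued matrices with at most $k$ nonzero entries: apply a linear functional that separates one differing entry.  Padding with zeros gives the same statement for smaller matrices.

\paragraph{Random squares.}
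Partition the columns uniformly at random into $q$ blocks of size $2^h$, and put all rows into one block.  These blocks have depth zero.  Obtain the blocks of depth $\ell+1$ by bisecting every block of depth $\ell<h$, uniformly and independently.  A \emph{square} of depth $\ell$ is the product of a row block and a column block of that depth.  There are $q4^\ell$ of them, and each has four children if $\ell<h$.

\paragraph{Visiting a square.}
To visit $A\times Y$, evaluate $\Delta$ on the rectangles of the design inside $A\times Y$.  If no matrix with at most $k$ nonzero entries has these rectangle sums, the visit fails.  Otherwise let $H$ be the support of that matrix, let $A_H$ be the set of rows meeting $H$, and let $Y_a=\{i:(a,i)\in H\}$.  Check that
\[
\Delta(A\setminus A_H,Y)=0,
\qquad
\Delta(\{a\},Y\setminus Y_a)=0\ \ (a\in A_H),
\qquad
\Delta(\{a\},\{i\})\ne0\ \ ((a,i)\in H).
\]
By \eqref{eq:emptiness}, these checks, at most $2k+1$ in number, all pass if and only if $H=P\cap(A\times Y)$.  If they pass, record $H$; otherwise the visit fails.  A visit costs $O(k\log L/\log k)$ queries.

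Visit all squares of depth zero, and visit the four children of every square whose visit fails.  Call $A\times Y$ \emph{dense} if it contains more than $k$ points of $P$.  Say that it has a \emph{collision} if, for some $a\in A$, a member of $\Scal_a$ contains two distinct sectors of $Y$.  Without a collision,
\[
\Delta(A',Y')=\sum_{a\in A'}\sum_{i\in Y'}D_{ai}
\qquad(A'\subseteq A,\ Y'\subseteq Y).
\]
Hence a visit succeeds whenever the square is not dense and has no collision.  This includes every square of depth $h$.  The procedure therefore stops, and the recorded sets partition $P$.

\subsection{Screening: expected cost}

\paragraph{Dense squares.}
Fix $z\in P$.  Let $x_\ell$ count the other points of $P$ in the depth-$\ell$ square containing $z$, with $x_\ell=0$ for $\ell\ge h$.  Any other point differs from $z$ in its row or its column.  A uniform bisection keeps two specified indices together with probability at most $1/2$.  Conditionally on all blocks up to depth $\ell$, the expectation of $x_{\ell+1}$ is therefore at most $x_\ell/2$.

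For $y>0$, let $\tau$ be the first depth with $x_\tau<2y$.  This is a bounded stopping time, so $\EE x_{\tau+i}\le2^{1-i}y$ for $i\ge0$.  Markov's inequality gives
\[
\EE\bigl|\{\ell:y\le x_\ell<2y\}\bigr|
\le\sum_{i\ge0}\Pr\{x_{\tau+i}\ge y\}\le4.
\]
Applying this with $y=k,2k,4k,\ldots$ yields
\[
\EE\sum_\ell\frac{\mathbf1\{x_\ell\ge k\}}{x_\ell+1}
\le\sum_{j\ge0}\frac4{2^jk}=\frac8k.
\]
When the sum on the left is added over $z\in P$, every dense square contributes exactly one.  The expected number of dense squares is thus at most $8|P|/k$.

\paragraph{Squares with a collision.}
Put $\Pi=\sum_a\pi(\Scal_a)$.  A collision is witnessed by a triple $(a,i,i')$, where $i\ne i'$ lie in a common member of $\Scal_a$.  There are at most $\Pi$ triples.  Each witnesses at most one square of depth $\ell$, and does so only if $i$ and $i'$ share a column block.  That event has probability
\[
\frac{2^{h-\ell}-1}{q2^h-1}\le\frac1{q2^\ell}.
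\]
Use the total number of squares at small depths and this estimate at large depths.  The expected number of squares with a collision is at most
\[
\sum_{\ell:\,2^\ell\le k}q4^\ell+\sum_{\ell:\,2^\ell>k}\frac{\Pi}{q2^\ell}
\le2qk^2+\frac{2\Pi}{qk}.
\]

\paragraph{Total.}
Each failed visit causes four more visits, so the expected number of visits is at most
\[
q+4\left(\frac{8|P|}k+2qk^2+\frac{2\Pi}{qk}\right).
\]
Multiply by $O(k\log L/\log k)$ and use $|P|=\sum_av(\Scal_a)$.  This gives \eqref{eq:screen} and proves Proposition~\ref{prop:screen}.

\subsection{Progress of a random split}

Write $V=V(\Scal)$ and $v=|V|$.  The choice of $r$ gives $v/(4q)\le r\le v/(2q)$.  For $i\in T\in\Scal$, a union bound over the other sectors of $T$ yields
\begin{equation}
\Pr\{i\text{ is the only pivot in }T\}
\ge\frac rv\left(1-(q-1)\frac{r-1}{v-1}\right)
\ge\frac r{2v}\ge\frac1{8q}.
\label{eq:only-pivot}
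\end{equation}
On this event, $T$ belongs to the part whose pivot is $i$.

For each $i\in V$, fix a member containing $i$.  By \eqref{eq:only-pivot}, $i$ is the pivot of a nonempty part with probability at least $1/(8q)$.  Summing over $i$ proves the first inequality of \eqref{eq:progress}.

For each ordered pair $(i,i')$ counted by $\pi(\Scal)$, fix a member containing both sectors.  With probability at least $1/(8q)$, the sector $i$ is a pivot and $i'$ is active in its part.  The number of pairs with this property is $\sum_{j\le r}v(\Scal_j)$.  This proves the second inequality.

\subsection{Cost of a random split}

For $1\le j\le r+1$, put $U_j=V\setminus\{a_1,\ldots,a_{j-1}\}$.  The members of $\Scal$ contained in $U_j$ are those of $\Scal_j\cup\cdots\cup\Scal_{r+1}$.  By \eqref{eq:contrast} and Assumption~\ref{ass:noncancel}, a sector $i$ lies in $V(\Scal_{r+1})$ exactly when $\Delta_{U_{r+1}}(\{i\},\{i\})\ne0$.  This set therefore costs $O(v)$ queries.  For the other parts, set
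\[
L=\lceil v/q\rceil,\qquad Q=\lceil L^{1/2}\rceil,\qquad k=\lceil L^{1/6}\rceil.
\]
Since $L\ge16$,
\begin{equation}
2\le k\le Q\le L\le\frac{2v}q,
\qquad \frac{\log L}{\log k}\le6,
\qquad k^3\le8Q,
\qquad Q^2\le\frac{8v}q.
\label{eq:parameters}
\end{equation}

\paragraph{Batches.}
Divide the pivots into consecutive batches, starting with $\{a_1\}$.  Suppose the current batch is $G=\{a_p,\ldots,a_{j-1}\}$ and $j\le r$.  If $|G|=Q$, start a new batch at $a_j$.  Otherwise evaluate $\Delta_{U_p}(G,\{a_j\})$.  If it is zero, add $a_j$ to $G$.  If it is nonzero, record a \emph{conflict} at $j$ and start a new batch at $a_j$.  Forming the batches takes at most $4r$ queries.

Let $G$ be a finished batch with first index $p$.  By \eqref{eq:contrast} and Assumption~\ref{ass:noncancel}, no member of $\Scal$ inside $U_p$ contains two pivots of $G$.  For $a_j\in G$, the members inside $U_p$ that contain $a_j$ are consequently exactly those of $\Scal_j$.  Thus
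\[
\Delta_{U_p}(A,Y)=\sum_{a_j\in A}\ \sum_{T\in\Scal_j,\ T\cap Y\ne\varnothing}\zeta_T
\qquad(A\subseteq G,\ Y\subseteq V).
\]
This is the measurement required by Proposition~\ref{prop:screen}.  Apply that proposition with fresh randomness.  By \eqref{eq:parameters}, the expected cost for this batch, conditionally on the pivots, is
\[
O\!\left(qQ+\sum_{a_j\in G}\left(v(\Scal_j)+\frac{\pi(\Scal_j)}q\right)\right).
\]

\paragraph{The number of batches.}
It remains to sum the overheads $qQ$.  If there are $\chi$ conflicts, there are at most $1+r/Q+\chi$ batches.  A conflict at $j$ is witnessed by a member containing $a_j$ whose first pivot belongs to the current batch.  It therefore implies
\[
a_j\in\bigcup_{\max\{1,j-Q\}\le j'<j}V(\Scal_{j'}).
\]
The union is determined by $a_1,\ldots,a_{j-1}$.  Given these pivots, $a_j$ is uniform on $v-j+1\ge v/2$ sectors.  Each $j'$ occurs for at most $Q$ values of $j$, so
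\[
\EE\chi\le\frac{2Q}v\,\EE\sum_{j\le r}v(\Scal_j).
\]
Using \eqref{eq:parameters} again,
\[
qQ\left(1+\frac rQ+\EE\chi\right)
\le2v+\frac v2+16\,\EE\sum_{j\le r}v(\Scal_j).
\]
Adding the costs gives \eqref{eq:split-cost} and proves Proposition~\ref{prop:split}.

\subsection{The recursion}

We prove Theorem~\ref{thm:main}(ii).  Query $\Kcal$ and pass to the coordinates \eqref{eq:coordinates}.  One more query, at the empty mask, reveals the omitted effect at $\varnothing$ if there is one; subtract it.  We may now assume that all members of $\Ecal$ are nonempty.  A subfamily is then empty exactly when it has no active sectors.  Put $n=|\Ecal|$.  If $n=0$, we are done.  Otherwise $\Ecal$ is accessible, and we run the recursion of Section~\ref{sec:scheme}.

\paragraph{Accessibility.}
When the recursion reaches a part $\Scal_j$, its active sectors are known from Proposition~\ref{prop:split}.  All later parts have been recovered, and
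\[
R_{\Scal_j}(A)=R_\Scal(A\cap U_j)-\sum_{j'>j}R_{\Scal_{j'}}(A).
\]
The subtracted terms need no queries.  By induction, every call receives an accessible family, with no growth in the cost of an evaluation.  No subroutine can err, so the output is correct whenever the recursion stops.

\paragraph{Branching.}
The tree of calls depends only on $\Ecal$ and the pivot draws.  We may therefore expose it one generation at a time, independently of the order of execution.  Call a node \emph{internal} if its family is split and \emph{terminal} otherwise.  A child is allowed to carry the same family as its parent.

The leaves of any finite-depth truncation carry disjoint nonempty subfamilies of $\Ecal$.  Hence, in every realization,
\[
\sum_{\text{internal nodes}}(b-1)\le n-1,
\]
and there are at most $n$ terminal nodes.  Conditionally on the family $\Scal$ at an internal node, \eqref{eq:progress} and $v(\Scal)\ge16q$ give
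\[
\EE(b-1)\ge\frac{v(\Scal)}{8q}-1\ge\frac{v(\Scal)}{16q}.
\]
All terms are nonnegative, so we may sum conditional expectations over the generations:
\begin{equation}
\EE\sum_{\text{internal nodes}}v(\Scal)\le16qn.
\label{eq:internal}
\end{equation}
In particular, the expected number of internal nodes is at most $n$, and the recursion stops almost surely.

\paragraph{Total cost.}
A terminal node has $v(\Scal)<16q$ and $\pi(\Scal)<256q^2$.  Together with \eqref{eq:internal}, this gives
\begin{equation}
\EE\sum_{\text{all nodes}}v(\Scal)\le32qn.
\label{eq:all-v}
\end{equation}
At an internal node, the second inequality of \eqref{eq:progress} bounds $\pi(\Scal)/q$ by eight times the conditional expectation of the sum of $v$ over its children.  Therefore
\begin{equation}
\EE\sum_{\text{all nodes}}\frac{\pi(\Scal)}q\le8\cdot32qn+256qn=512qn.
\label{eq:all-pi}
\end{equation}
By \eqref{eq:split-cost}, \eqref{eq:all-v}, and \eqref{eq:all-pi}, the internal nodes cost $O(qn)$ expected queries in total.  By Proposition~\ref{prop:base}, the terminal nodes cost at most $\sum_{\text{terminal}}(1+16q|\Scal|)\le17qn$.  This proves (ii).

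\subsection{Finding the active sectors}

For (i), apply Proposition~\ref{prop:screen} to the single family $\Ecal$, with
\[
V=[m],\qquad k=\lceil s^{1/3}\rceil\ge2,\qquad L=\max\{k,\lceil m/q\rceil\}.
\]
The required measurement is $R_\Ecal([m])-R_\Ecal([m]\setminus Y)$.  We have $k^3\le8s$, $v(\Ecal)\le sq$, and $\pi(\Ecal)\le sq^2$.  Moreover $L\le km/q$, so
\[
\frac{\log L}{\log k}\le1+\frac{3\log(m/q)}{\log s}.
\]
After the queries on $\Kcal$, the set $V(\Ecal)$ is thus found at expected cost $O(\Lambda(m,q,s))$.  The recursion then uses $O(sq)$ further expected queries, which proves (i).

\section{Proof of the Lower Bounds}
\label{app:lower}

Fix an exact scheme with finite worst-case expected cost $N$, and put $n=\lfloor2N\rfloor$.  All effects below are positive multiples of one vector of $\Hspace$.  We treat them as positive scalars, so Assumption~\ref{ass:noncancel} holds.

By Markov's inequality, each law is recovered within $n$ queries with probability at least $1/2$.  For any finite collection of laws, some fixed random seed therefore recovers at least half of them within $n$ queries.  Call these laws \emph{solved}.  With the seed fixed, a solved law is determined by its sequence of answers.

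\subsection{The information bound}

First we show $N\ge s$, adapting the kernel argument of \citet{li2026}.  Place unit effects on $s$ sets of size at most $q$.  Suppose the scheme stops after fewer than $s$ queries with positive probability.  Then one particular query sequence of length less than $s$ has positive probability.  Its incidence matrix on the chosen support has a nonzero kernel vector $c$ with $\|c\|_\infty<1$.  The positive effects $1+c_T$ give the same answers for the same seeds.  The scheme cannot be exact on both laws.

Next consider the $\binom Ms\ge(M/s)^s$ laws with exactly $s$ unit effects of order at most $q$.  Their answers lie in $\{0,\ldots,s\}$, so $(s+1)^n\ge\frac12(M/s)^s$.  Since $N\ge s$,
\[
s\log M\le2N\log(s+1)+s\log s+1\le4N\log(s+1)\le8N\log s.
\]
The inequalities $M\ge(m/q)^q$ and $M\ge2^q$ give $\log M\ge\frac q2\log(2m/q)$.  Hence
\begin{equation}
N\ge\frac{sq\log(2m/q)}{16\log s}.
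\label{eq:information}
\end{equation}

\subsection{Complements of a hidden partition}

We prove $N\ge q\min\{s,q\}/131$.  For $q=1$ this follows from $N\ge s$.  The class grows with $s$, so we may otherwise assume $2\le s\le q$.  If $s<22$, then \eqref{eq:information} gives $N\ge sq/72$.  Assume $s\ge22$, and put
\[
p=\lfloor s/2\rfloor\ge\max\{11,s/3\},
\qquad d=q-p\ge q/2.
\]
Partition $[q]$ into classes $Z_1,\ldots,Z_p$ with $j\in Z_j$, and place a unit effect on each set $[q]\setminus Z_j$.  The $p^d$ partitions give distinct laws.  For a query $A$, let $Z=[q]\setminus A$.  The answer is $p$ if $Z$ is empty.  Otherwise it is one if $Z$ lies inside a class, and zero if not.

During a run, maintain a partition of $[q]$ into components, initially singletons.  Whenever the answer is one, merge the components meeting $Z$.  Each component stays inside a class.  Call a step \emph{merging} if it reduces the number of components.  There are at most $q-p=d$ merging steps.

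The times of the merging steps determine all answers, by induction along the run.  An empty $Z$ has answer $p$.  A nonempty $Z$ inside one component has answer one.  Any other $Z$ has answer one exactly when the step is merging.  A solved law is thus encoded by a subset of $[n]$ of size at most $d$, and
\[
\frac12p^d\le\sum_{j\le d}\binom nj\le\binom{n+d}d\le\left(\frac{e(n+d)}d\right)^d.
\]
Since $p\ge11>4e$, we obtain $n\ge d(p/(2e)-1)\ge dp/(4e)$.  Consequently $N\ge n/2\ge sq/(48e)>sq/131$.

\subsection{Integer powers of the order}

Let $q^u\le s\le M$ and $k=\lfloor q/(u+1)\rfloor$.  If $k<e4^{u+2}$, then $q$ is bounded in terms of $u$, and $N\ge s\ge q^u$ gives the claim for a suitable $c_u$.  Assume $k\ge e4^{u+2}$.

Take $u+1$ disjoint groups of $k$ sectors, with union $W$.  A \emph{cell} is a set containing one sector from each group.  Choose $p=k^u\le s$ of the $k^{u+1}$ cells, and place a unit effect on the complement in $W$ of each chosen cell.  This gives $\binom{kp}p\ge k^p$ laws of order at most $q$.  The answer to $A$ is the number of chosen cells containing $Z=W\setminus A$.

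A \emph{line} in direction $g$ consists of the $k$ cells with prescribed sectors in all groups except $g$.  Record the number of chosen cells on every line.  Each direction has $p$ lines whose counts sum to $p$, so there are at most $\binom{2p-1}p^{u+1}\le4^{(u+1)p}$ possible records.

If $Z$ has two sectors in one group, the answer is zero.  Otherwise, if $Z$ misses a group $g$, the answer is a sum of recorded counts in direction $g$.  In the remaining case $Z$ is a cell, and the answer says whether it was chosen.  The record, together with the at most $p$ times at which a chosen cell is first queried, therefore determines the run.  Counting solved laws gives
\[
\frac12k^p\le4^{(u+1)p}\left(\frac{e(n+p)}p\right)^p,
\qquad\text{so}\qquad
n\ge p\left(\frac k{2e4^{u+1}}-1\right)\ge\frac{k^{u+1}}{e4^{u+2}}.
\]
Since $k\ge q/(2u+2)$, this proves $N\ge c_uq^{u+1}$ and completes (iii).

\subsection{Matching the upper bound}

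By \eqref{eq:information}, the term $sq\log(m/q)/\log s$ of $\Lambda$ is always $O(N)$.  It remains to show $sq=O_\kappa(N)$ in each regime of (iv).  If $s\le\kappa q$, then $q\min\{s,q\}\ge sq/\kappa$.  If $s\le(m/q)^\kappa$, then \eqref{eq:information} gives $N\ge sq/(16\kappa)$.  If $s=q^u$, then $N\ge c_usq$.  Part (i) supplies the matching upper bound, and Theorem~\ref{thm:main} follows.

\section{Proof of the Held-Out Design Theorem}
\label{app:heldout}

\subsection{The support inequality}

Let $a$ be maximal with $R(a)\ne0$.  For $x\succeq a$, define
\[
\eta_x=\sum_{t\in\Ecal,\ t\vee a=x}\zeta_t.
\]
If $y\succeq a$, then $t\preceq y$ is equivalent to $t\vee a\preceq y$.  Maximality of $a$ gives
\[
\sum_{a\preceq x\preceq y}\eta_x=R(y)=R(a)\mathbf1\{y=a\}.
\]
M\"obius inversion on the elements above $a$ yields $\eta_x=\mu(a,x)R(a)$.  Every $x$ with $\mu(a,x)\ne0$ is therefore of the form $t\vee a$ for some $t\in\Ecal$.  This proves $|\Ecal|\ge w(a)$.

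\subsection{Complete falsification}

Suppose $1\le|\Ecal|\le s$.  The residual is nonzero by uniqueness of effects, and it vanishes on $\Kcal$ because $\Kcal$ is hierarchical.  By (i), a maximal configuration with nonzero residual belongs to $\Hcal_s$.  Any $\Dcal\supseteq\Hcal_s$ thus contains a failed prediction.

Conversely, fix $a\in\Hcal_s$ and a nonzero $\xi\in\Hspace$.  The law $F_a(y)=\xi\mathbf1\{y=a\}$ has effect $\mu(a,t)\xi$ at each $t\succeq a$, and no other effects.  Since $a\notin\Kcal$, none of these $t$ belongs to $\Kcal$.  Hence $F_a$ has exactly $w(a)$ omitted effects, with $1\le w(a)\le s$, and agrees with the zero law away from $a$.  A design omitting $a$ cannot detect it.  If an adaptive test omits $a$ with positive probability under the zero law, then it has the same transcript under $F_a$ for those seeds.  It cannot be correct with probability one on both.  This proves (ii).

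\subsection{Fixed identification}

Suppose $\Dcal\supseteq\Hcal_{2s}$, and let two laws with at most $s$ omitted effects agree on $\Kcal\cup\Dcal$.  Their declared effects agree.  Their difference has at most $2s$ omitted effects, and its residual vanishes on $\Hcal_{2s}$.  By (ii), the difference is zero.

If instead $a\in\Hcal_{2s}\setminus\Dcal$, divide the nonzero effects of $F_a$ into two groups of size at most $s$, and negate the second group.  This writes $F_a=F'-F''$ with two distinct laws, each having at most $s$ omitted effects.  They agree everywhere except at $a$, and in particular on $\Kcal\cup\Dcal$.  This proves (iii).

\end{document}
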